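# Fast Robust Low-Rank Matrix Learning with a Ladder of Singular Value Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix completion and robust principal component analysis are often solved by thresholding the singular values of a "sparse plus low-rank" matrix with the power method. These steps are cheap. However, when the data are noisy or corrupted, existing recovery guarantees for fast solvers lose polynomial factors in the rank. In this paper, we remove these factors. Let an $n\times n$ matrix have rank $r$ and incoherence $\mu$, and add any fixed noise of Frobenius norm at most $\Delta$. Reveal $O(\mu rn\log^5 n)$ random entries, and let an adversary who sees the sample overwrite a $c/(\mu r)$ fraction of it in every row and column. The proposed algorithm recovers the matrix with Frobenius error $O(\Delta)$ in $\tilde O(\mu r^2n)$ time, for every condition number. The error and the corruption level are optimal up to constants. Up to logarithms, the sample size is optimal, and the time is that of evaluating one rank-$r$ factorization on the sample. The main idea is to threshold nested submatrices at geometrically spaced levels, and to read each row and column at the level of its own residual.

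## I. Introduction

Many data matrices are close to low-rank, partly observed, and wrong in some of their entries. Matrix completion [1] deals with the missing entries, and robust principal component analysis (RPCA) [2] with the wrong ones. Nuclear norm minimization has strong guarantees for both, but is expensive on large matrices.

Yao, Kwok and Zhong [3] proposed a fast solver, FaNCL, for both tasks. They observed that the proximal operators of nonconvex spectral regularizers annihilate all singular values below a cutoff. A proximal step thus needs only a leading subspace, which the power method finds in about $r|\Omega|$ operations for a sample $\Omega$. Their analysis concerns critical points. It does not say whether steps this cheap can recover the underlying matrix, or from how many entries.

For exact observations, fast recovery from a number of entries linear in $r$ was obtained recently [4], [5]. Imperfect observations are less well understood. For arbitrary noise of Frobenius norm $\Delta$, the fast algorithm of Kelner et al. [6] needs $nr^{2+o(1)}$ entries of an incoherent matrix and has error $r^{1.5+o(1)}\Delta$. They ask how far the time and the error can be improved. Fast algorithms that tolerate corruptions use at least $nr^2$ entries [7]–[10].

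We give an algorithm that has none of these losses (Theorem III.5). For RPCA, it tolerates the optimal order of corruptions in $\tilde O(nr^2)$ time at bounded incoherence, compared with $\tilde O(n^2r^2)$ in [7] and $\tilde O(nr^3)$ in [9].

Since the corruptions may depend on the sample, the iterates cannot be decoupled from it by sample splitting or by leaving out a row. We instead prove one sampling inequality that holds for all possible iterates. Such an inequality cannot prevent the error from concentrating on a few rows, so the algorithm must correct rows with very different errors at the same time. A ladder of thresholds does this.

Section II reviews related work, Section III presents the algorithm and its guarantees, and Section IV concludes. Proofs are in the Appendix.

*Notation.* Matrices are $m\times n$, $d=m+n$ and $\ell=\log d$. A *line* is a row or a column. The $d$ lines are indexed by $l$, with $i$ reserved for rows and $j$ for columns. The spectral, Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. The operator $\mathcal P_\Omega$ zeroes the entries outside $\Omega$, and $\mathrm{clip}(x,a)$ is the point of $[-a,a]$ nearest to $x$. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. The symbol $\tilde O$ hides logarithms of the dimension and the relative accuracy.

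## II. Background

### A. Robust Matrix Completion

We make the following assumptions.

- **A1.** The target $M=U\Sigma V^\top$ has rank at most $r$. All rows of its singular vector matrices $U$ and $V$ have squared norm at most $1/K$, where $K=\min(m,n)/(\mu r)$ and $\mu\ge1$.
- **A2.** The noise $E$ is any fixed matrix with $\|E\|_F\le\Delta$, where $\Delta>0$. Each position belongs to $\Omega$ independently with probability $p$.
- **A3.** The observed matrix $O$ is supported on $\Omega$. It equals $M+E$ there, except on at most $cpK$ entries of each line. The positions and values of these entries may depend on $M$, $E$ and $\Omega$.

For square matrices, A3 allows a fraction of about $c/(\mu r)$ of each observed line to be corrupted.

This model has three limits.

1. Order $\mu rn\log n$ entries are necessary even for exact data [11]. Nuclear norm minimization attains this order [12], [13].
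2. The constant $c$ cannot be large. If $M$ consists of $K\times K$ diagonal blocks of ones, negating a row changes only about $pK$ observed entries.
3. The worst-case error is at least $\Delta/2$, since $E$ may be a multiple of $M$.

### B. Fast Solvers

We use the proximal operator of the minimax concave penalty (MCP) with shape parameter 2, one of the regularizers in [3]. With cutoff $\theta$, it maps each singular value $\sigma$ to
$$\mathrm{prox}_\theta(\sigma)=\min\{\sigma,\ 2(\sigma-\theta)_+\}.$$
Our proofs use only that this map is Lipschitz, vanishes on $[0,\theta]$, and lies between $(\sigma-\theta)_+$ and $\sigma$. They therefore also cover SCAD and soft thresholding.

Several components of the algorithm are borrowed. Computing the proximal operator on a subspace found by the power method is from [3]. Sorting residuals within rows and columns is used in [8], and dropping lines with large residuals in [6]. Clipping the rows of a factor is standard [14]. What is new is the ladder, and an analysis in which its levels together lose only a constant factor.

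## III. Proposed Algorithm

The algorithm keeps an iterate $X$ and a bound $\gamma$ on its error, and halves $\gamma$ in each iteration. It uses two small absolute constants, $\beta$ and $\zeta\ll\beta$. The constants hidden in $\lesssim$ depend on neither. Let $b=\lceil\zeta^2pK\rceil$, and take $c=\zeta^2/2$ in A3.

### A. A Ladder of Thresholds

Let $R=\mathcal P_\Omega(O-X)$. For each line $l$, let $t_l=t_l(R)$ be the Euclidean norm of that line after its $b$ entries of largest magnitude are deleted. Define
$$G_{ij}=\frac1p\,\mathrm{clip}\Big(R_{ij},\ \frac{\max(t_i,t_j)}{\sqrt b}\Big),\qquad Z=X+G.\tag{1}$$

No single cutoff suits $Z$. A few lines with large residuals create large spurious singular values, and a cutoff that removes these also removes signal from the other lines. We therefore use the nested sets
$$L_\lambda=\{l:\ t_l\le\lambda\sqrt{p/K}\},\qquad \lambda=\lambda_0,\ 2\lambda_0,\ 4\lambda_0,\dots,\qquad\lambda_0=\gamma/\sqrt r,\tag{2}$$
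and stop at the first one that contains every line. For any matrix $Y$, let $Y_\lambda$ be $Y$ with the lines outside $L_\lambda$ zeroed. The new estimate is
$$\tilde X_{ij}=[\mathrm{prox}_{\beta\lambda}(Z_\lambda)]_{ij},\quad\text{where $\lambda$ is the lowest level with } i,j\in L_\lambda.\tag{3}$$
Thus, a large cutoff biases only the few lines that need it.

### B. Proximal Operator by the Power Method

Each $Z_\lambda$ is sparse plus low-rank, so products with it are cheap. Proposition III.3 of [3] reduces the proximal operator to a subspace that contains the leading singular vectors exactly. The following version allows the subspace produced by the randomized power method [15].

**Proposition III.1.** *Let $k\le\min(m,n)$ and $\sigma_{k+1}(Z)\le\theta/4$. Let $Q$ be an orthonormal basis for the range of $(ZZ^\top)^qZ\Theta$, where $\Theta$ is an $n\times k$ standard Gaussian matrix. If $q\ge C\log(d/\delta)$, then with probability at least $1-\delta$,*
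$$\|Q\,\mathrm{prox}_\theta(Q^\top Z)-\mathrm{prox}_\theta(Z)\|_F\le\theta/d^2 .$$

### C. Flattening the Iterate

Let $\hat U\hat\Sigma\hat V^\top$ be a best rank-$r$ approximation of $\tilde X$. For each power of two $s$, collect the singular values in $(s/2,s]$ into a block $\hat U_s\hat\Sigma_s\hat V_s^\top$. Project every row of $\hat U_s$ and $\hat V_s$ onto the ball of radius $K^{-1/2}$, obtaining $\bar U_s$ and $\bar V_s$. Put
$$\mathrm{Flatten}(\tilde X)=\sum_s\bar U_s\hat\Sigma_s\bar V_s^\top .$$

Flattening keeps the error in a small set that does not depend on $\Omega$. Let $\mathbb T=\{FV^\top+UF'^\top\}$ be the tangent space at $M$. For a $d\times d$ matrix $\Gamma$, let $[\Gamma]$ be its upper right $m\times n$ block. Define $\mathcal K$ as the set of finite sums $Z_0+\sum_h[\Gamma_h]$, with $h$ ranging over the integer powers of two, such that
$$Z_0\in\mathbb T,\qquad\Gamma_h\succeq0,\qquad\max_l(\Gamma_h)_{ll}\le h,\qquad\|Z_0\|_F^2+K\sum_hh\,\mathrm{tr}\,\Gamma_h\le1 .$$
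This set is convex and symmetric. We call $D$ *$\gamma$-regular* if $D\in\gamma\mathcal K$, $\|D\|_F\le\gamma$, and
$$|D_{ij}|\le(x_i+x_j)/\sqrt K\quad\text{for all $i,j$ and some $x\in\mathbb R_+^d$ with }\|x\|_2\le\gamma.\tag{4}$$

**Proposition III.2.** *If $\|\tilde X-M\|_F\le\delta$, then $M-\mathrm{Flatten}(\tilde X)$ is $C\delta$-regular.*

### D. Complete Procedure

We call the procedure LaST (**La**dder of **S**ingular value **T**hresholds). All matrices are stored in sparse or factored form.

> **Algorithm 1 (LaST).** Input: $O,\Omega,p,r,K,\Delta$.
>
> 1. Set $X\leftarrow0$ and $\gamma\leftarrow3\Delta+3\big(\sum_lt_l(O)^2/p\big)^{1/2}$.
> 2. While $\gamma\ge\Delta/\zeta$:
>    - form $Z$ by (1) and the ladder by (2);
>    - compute each $\mathrm{prox}_{\beta\lambda}(Z_\lambda)$ by Proposition III.1 with $k=2r$;
>    - assemble $\tilde X$ by (3);
>    - set $X\leftarrow\mathrm{Flatten}(\tilde X)$ and $\gamma\leftarrow\gamma/2$.
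> 3. Return $X$.

Step 1 determines the number $T$ of iterations. Each proximal operator uses $q=O(\log(dT))$ power steps and a fresh Gaussian matrix.

### E. Recovery Analysis

Let $k_\lambda=(d-|L_\lambda|)/K$. The following proposition splits $Z-M$ into three parts: corruptions, a dense term, and sampling error.

**Proposition III.3.** *Assume A1–A3 and $pK\ge C_0\ell^5$, where $C_0$ depends only on $\zeta$. With probability at least $1-d^{-5}$ over $\Omega$, the following holds for all corruptions, all $\gamma\ge\Delta/\zeta$, and all $X$ for which $M-X$ is $\gamma$-regular.*

*The ladder has $O(\ell)$ levels, each with $\lambda\lesssim\gamma\sqrt K$, and $\sum_\lambda\lambda^2k_\lambda\lesssim\gamma^2$. Moreover, $Z=M+S+\Psi+H$, where*

1. *$S$ has at most $b$ nonzeros per line, $\|S\|_F^2\lesssim\gamma^2/p$ and $\|S_\lambda\|\lesssim\zeta\lambda$;*
2. *$\|\Psi\|_F\lesssim\zeta\gamma$;*
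3. *$H_\lambda=H'_\lambda+H''_\lambda$, with $\|H'_\lambda\|\lesssim\zeta\lambda$ and $\|H''_\lambda\|_F+\|\mathcal P_{\mathbb T}H_\lambda\|_F\lesssim\zeta\gamma/\sqrt\ell$.*

The next proposition is deterministic. Although $S$ and $\Psi$ appear at every level, they are paid for only once. This is why no logarithm enters the corruption level or the final error.

**Proposition III.4.** *If the conclusions of Proposition III.3 hold and $\zeta/\beta$ is small enough, then the matrix (3) satisfies $\|\tilde X-M\|_F\lesssim\beta\gamma$.*

Together, these give the main result. Time is counted in real arithmetic, with the usual cost $O(dk^2)$ for a QR decomposition or SVD of a $d\times k$ matrix.

**Theorem III.5.** *There are absolute constants $c,C,C_0>0$ with the following property. Assume A1–A3 and*
$$p\ge C_0\,\frac{\mu r\log^5d}{\min(m,n)} .$$
*With probability at least $1-d^{-4}$, Algorithm 1 returns a factored matrix $X$ of rank at most $r$ such that*
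$$\|X-M\|_F\le C\Delta .$$
*It performs $T=O(\log(2+\|M\|_F/\Delta))$ iterations, each in $O\big((r|\Omega|+dr^2)\log d\,\log(dT)\big)$ time.*

At the smallest admissible $p$, the sample size is $O(\mu rd\log^5d)$ and the time is $\tilde O(\mu r^2d)$. If $E=0$, then $\Delta$ is simply the requested accuracy, and the same sample serves for every accuracy.

Table I compares the guarantees. For exact data, [5] needs fewer logarithmic factors than Theorem III.5.

**Table I.** Guarantees for $n\times n$ matrices with $\mu=O(1)$ and condition number $\kappa$. Logarithms are omitted from the entries and the time. A dash means that the cited result gives no bound of that kind. The time for [9] is as reported there; see [6] for a caveat on its SVD subroutine.

| method | entries | time | corrupted fraction | error if $\lVert E\rVert_F\le\Delta$ |
|---|---|---|---|---|
| Netrapalli et al. [7] | $n^2$ | $n^2r^2$ | $1/r$ | — |
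| Yi et al. [8] | $nr^2\kappa^4$ | $nr^4\kappa^5$ | $r^{-3/2}/\mathrm{poly}(\kappa)$ | — |
| Cherapanamjeri et al. [9] | $nr^2$ | $nr^3$ | $1/r$, fixed before sampling | — |
| Wang and Wei [10] | $nr^3\kappa^4$ | — | $1/(r\kappa)^2$ | — |
| Kelner et al. [6] | $nr^{2+o(1)}$ | $nr^{3+o(1)}$ | — | $r^{1.5+o(1)}\Delta$ |
| Cai et al. [4], Hariri [5] | $nr$ | $nr^2$ | — | — |
| LaST | $nr$ | $nr^2$ | $1/r$, chosen after sampling | $O(\Delta)$ |

### F. Further Speedup for RPCA

When the whole matrix is available, it suffices to read a random part of it.

**Corollary III.6.** *Let $M$ satisfy A1 with $K\ge C_0\ell^5$, and let $\|E\|_F\le\Delta$. Suppose that a given matrix differs from $M+E$ in at most $cK/2$ entries of each line. With probability at least $1-2d^{-4}$, one can find $X$ with $\|X-M\|_F\le C\Delta$ by reading $O(\mu rd\log^5d)$ entries, in $\tilde O(\mu r^2d)$ time.*

## IV. Conclusion

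Thresholding steps computed by the power method can recover a low-rank matrix from incomplete, noisy and adversarially corrupted data, with no polynomial loss in the rank and no dependence on the condition number. The result is theoretical, and its constants are not optimized. It concerns Algorithm 1, which needs $r$, $\mu$ and $\Delta$ as input, and not FaNCL itself. Whether the factor $\log^5d$ can be reduced to $\log d$ at this speed remains open.

## Appendix

### A. Proof of Proposition III.1

Write $\Theta$ in the right singular basis of $Z$, with top $k\times k$ block $\Theta_1$ and remainder $\Theta_2$. A $k\times k$ Gaussian matrix has smallest singular value below $x/\sqrt k$ with probability $O(x)$. With Markov's inequality for $\|\Theta_2\|_F^2$, this gives $\Lambda:=\|\Theta_2\Theta_1^{-1}\|\le(d/\delta)^{O(1)}$ with probability at least $1-\delta$.

Let $Z=Z_++Z_-$, where $Z_+$ contains the singular values above $\theta/2$. There are at most $k$ of them. Let $P$ project onto the column space of $Z_+$. If $\sigma_a>\theta/2$ has left singular vector $u_a$, applying $(ZZ^\top)^qZ\Theta$ to $\Theta_1^{-1}e_a$ shows that
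$$\|(I-QQ^\top)u_a\|_2\le\Big(\frac{\theta}{4\sigma_a}\Big)^{2q+1}\Lambda\le\frac{\theta}{\sigma_a}4^{-q}\Lambda .$$

Put $Z'=Z_++(I-P)QQ^\top Z_-$. The second term is orthogonal to $Z_+$ on both sides and has norm at most $\theta/2$. Hence $\mathrm{prox}_\theta(Z')=\mathrm{prox}_\theta(Z)$. Moreover,
$$QQ^\top Z-Z'=-(I-QQ^\top)Z_+-P(I-QQ^\top)Z_-$$
has Frobenius norm $O(\sqrt k\,\theta4^{-q}\Lambda)$.

A Lipschitz function of a symmetric matrix has the same Lipschitz constant in the Frobenius norm. By symmetric dilation, $\mathrm{prox}_\theta$ is therefore 2-Lipschitz. Since $\mathrm{prox}_\theta(QQ^\top Z)=Q\,\mathrm{prox}_\theta(Q^\top Z)$, the claim follows. ∎

### B. Proof of Proposition III.2

The matrix $X'=\hat U\hat\Sigma\hat V^\top$ satisfies $\|X'-M\|_F\le2\delta$. Let $P_U=UU^\top$ and $P_V=VV^\top$, and put
$$A_s=\bar U_s-P_U\hat U_s,\qquad B_s=\bar V_s-P_V\hat V_s .$$
The rows of $P_U\hat U_s$ lie in the ball of radius $K^{-1/2}$. Thus each row of $A_s$ has norm at most $2K^{-1/2}$, and at most that of the same row of $(I-P_U)\hat U_s$. Also $\|A_s\|\le2$. The same holds for $B_s$, so
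$$\sum_ss^2\big(\|A_s\|_F^2+\|B_s\|_F^2\big)\le4\|(I-P_U)X'\|_F^2+4\|X'(I-P_V)\|_F^2\lesssim\delta^2.\tag{5}$$
Concatenate the blocks into $A$ and $B$, and let $N_s=A_s\hat\Sigma_sB_s^\top$. Then
$$\mathrm{Flatten}(\tilde X)-M=\Big(P_U(X'-M)P_V+A\hat\Sigma\hat V^\top P_V+P_U\hat U\hat\Sigma B^\top\Big)+\sum_sN_s .$$
The first term lies in $\mathbb T$ and has Frobenius norm $O(\delta)$. It can be written as $FV^\top+UF'^\top$ with $\|F\|_F+\|F'\|_F\lesssim\delta$, so it is $O(\delta)$-regular. We check the three conditions for $\sum_sN_s$.

*1) Membership.* $N_s$ is the off-diagonal block of the Gram matrix of the rows of $A_s\hat\Sigma_s^{1/2}$ and $B_s\hat\Sigma_s^{1/2}$. This Gram matrix has diagonal at most $4s/K$ and trace at most $s(\|A_s\|_F^2+\|B_s\|_F^2)$. Divide by $C\delta$ and round the diagonal bounds up to powers of two. By (5), $\sum_sN_s\in C\delta\mathcal K$.

*2) Frobenius norm.* For $s'\le s$,
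$$|\langle N_s,N_{s'}\rangle|\le ss'\|A_s^\top A_{s'}\|_F\|B_s^\top B_{s'}\|_F\le4ss'\|A_s\|_F\|B_s\|_F .$$
Summing the geometric series in $s'$ and using (5) gives $\|\sum_sN_s\|_F\lesssim\delta$.

*3) Entries.* Let $x_i^2=\sum_ss^2\|(A_s)_{i\cdot}\|_2^2$, and define $x_j$ likewise from the $B_s$. Then $\|x\|_2\lesssim\delta$, and
$$\sum_s|(N_s)_{ij}|\le\sum_s\min\{4s/K,\ x_ix_j/s\}\lesssim\sqrt{x_ix_j/K}.\qquad∎$$

### C. Proof of Proposition III.3

We first prove two lemmas. The first is a chaining argument in the style of [16], with the self-normalized bound of [17]. Let $\mathcal N(\mathcal F,\tau)$ be the number of $\|\cdot\|_\infty$ balls of radius $\tau$ needed to cover $\mathcal F$. The hypothesis $K\ge C_0\ell^5$ lets us assume that $d$ is large.

**Lemma A.1.** *Let $\mathcal F$ be a fixed set of matrices whose entries are bounded by $\sqrt A$. Suppose that $\mathcal N(\mathcal F,\tau)\le d\,e^{A/\tau^2}$ for $\tau\ge\sqrt A/(2d)$. With probability at least $1-d^{-6}$, every $Z\in\mathcal F$ satisfies*
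$$\big|\,\|\mathcal P_\Omega Z\|_F-\sqrt p\,\|Z\|_F\big|\lesssim\ell\sqrt A .$$

*Proof.* Let $\delta_{ij}$ indicate $(i,j)\in\Omega$. Since $e^{x-x^2/2}\le1+x+x^2/2$, every centered variable $\xi$ satisfies $\mathbb E\exp(\xi-\xi^2/2-\mathbb E\xi^2/2)\le1$. Hence, for fixed $Y$ and $\eta,u>0$, with probability at least $1-2e^{-u}$,
$$\Big|\sum_{ij}(\delta_{ij}-p)Y_{ij}\Big|\le\frac u\eta+\eta\sum_{ij}(\delta_{ij}+p)Y_{ij}^2.\tag{6}$$

Let $\tau_k=2^{-k}\sqrt A$ for $0\le k\le k_1=\lceil\log_2d\rceil$. Given $Z\in\mathcal F$, put $Z^0=0$. For $k\ge1$, let $Z^k$ be a nearest point of the $\tau_k$-net, with its entries soft-thresholded by $\tau_k$. Then $|Z^k_{ij}|\le|Z_{ij}|$ and $\|Z-Z^k\|_\infty\le2\tau_k$. The matrix $Y^k_{ij}=(Z^k_{ij})^2-(Z^{k-1}_{ij})^2$ has at most $d^2e^{2A/\tau_k^2}$ possible values, and $|Y^k_{ij}|\le12\tau_k|Z_{ij}|$.

Apply (6) to all these matrices with $u=2A/\tau_k^2+10\ell$ and $\eta=t/\tau_k^2$, for every power of two $t\in[1/(4d),1]$. Write $x=\|\mathcal P_\Omega Z\|_F$ and $y=\sqrt p\|Z\|_F$. Summing over $k$ gives
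$$|x^2-y^2|\lesssim\ell A/t+\ell t(x^2+y^2)+\sqrt A(x+y),$$
where the last term accounts for $Z-Z^{k_1}$. If $x+y\le\sqrt A$, there is nothing to prove. Otherwise, since $x+y\le2d\sqrt A$, we can choose $t\asymp\sqrt A/(x+y)$ and divide by $x+y$. ∎

The second lemma bounds a covering number by counting the corrections made by a learner. This idea appears in [18], and a related entropic descent is used for restricted isometries in [19]. The log-determinant potential is from [20].

**Lemma A.2.** *The entries of matrices in $\mathcal K$ are $O(K^{-1/2})$. For $\tau\ge d^{-3}$, $\log\mathcal N(\mathcal K,\tau)\lesssim\ell^2/(K\tau^2)$.*

*Proof.* Every $Z_0\in\mathbb T$ satisfies $\|Z_0\|_\infty^2\le2\|Z_0\|_F^2/K$. Also $\|\Gamma_h\|_\infty\le\min\{h,1/(Kh)\}$. Summing over $h$ gives the first claim.

For the second, merge all terms with $h>1$ into $\Gamma_1$. This is allowed because $\sum_{h\ge1}\mathrm{tr}\,\Gamma_h\le1$. Discard the terms with $h<\tau/4$, which changes each entry by at most $\tau/2$. What remains is a compact convex set of tuples $\omega=(Z_0,(\Gamma_h))$ with $O(\ell)$ components. Each represents the matrix $Z(\omega)=Z_0+\sum_h[\Gamma_h]$. On this set, the strictly convex function
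$$\Phi(\omega)=\|Z_0\|_F^2/K-\sum_hh^2\log\det(I+\Gamma_h/h)$$
satisfies $|\Phi|\le1/K$.

Put $C_h=hI+\Gamma_h$. In a direction $\dot\Gamma_h$, the term indexed by $h$ has second derivative
$$h^2\|C_h^{-1/2}\dot\Gamma_hC_h^{-1/2}\|_F^2\ \ge\ \frac{h^2(\dot\Gamma_h)_{ij}^2}{(C_h)_{ii}(C_h)_{jj}}\ \ge\ \frac14(\dot\Gamma_h)_{ij}^2$$
for all $i,j$. By the Cauchy–Schwarz inequality, the second derivative of $\Phi$ in a direction $\dot\omega$ is at least $\|Z(\dot\omega)\|_\infty^2/(C\ell)$.

Given a target $\omega^*$, let $\omega_0$ minimize $\Phi$. Suppose that some entry of $Z(\omega^*)-Z(\omega_k)$ exceeds $\tau/2$ in magnitude. Record its position and sign, and add the constraint
$$\pm\big(Z(\omega)-Z(\omega_k)\big)_{ij}\ge\tau/2,$$
which $\omega^*$ satisfies. Let $\omega_{k+1}$ minimize $\Phi$ under all constraints added so far.

Since $\omega_k$ minimizes $\Phi$ over a convex set containing $\omega_{k+1}$, we have $\Phi(\omega_{k+1})-\Phi(\omega_k)\gtrsim\tau^2/\ell$. The process therefore stops within $O(\ell/(K\tau^2))$ steps. Its final point is determined by the records, and each record has $2mn$ possible values. ∎

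We now prove the proposition in five steps.

*1) Large noise entries.* At most $\zeta^2K/9$ entries of $E$ exceed $3\Delta/(\zeta\sqrt K)$ in magnitude. By Chernoff's bound, at most $b/2$ of them are observed, with probability at least $1-d^{-6}$. We count these as corruptions and zero all the large entries of $E$. From now on, each line has at most $b$ corruptions, and $\|E\|_\infty\le3\Delta/(\zeta\sqrt K)$.

*2) A fixed family.* Let $C_1$ be a large absolute constant. Take any $Y=D'+xE$ with $D'\in\mathcal K$ and $0\le x\le\zeta/\Delta$, and any $z\in\mathbb R_+^d$ with $\|z\|_2^2\le C_1/(\zeta^2K)$. Put
$$\bar Y_{ij}=\mathrm{clip}(Y_{ij},\max(z_i,z_j)).$$
For $h>0$, let $\bar Y^h$ be $\bar Y$ with the lines having $z_l>h$ zeroed. Let $\mathcal F$ consist of

- all such matrices $Y$, $Y-\bar Y$ and $\bar Y^h$;
- all matrices obtained from some $\bar Y^h$ by keeping only the entries on a set of at most $C_1/(\zeta^2Kh^2)$ lines.

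This family does not depend on $\Omega$, and its entries are $O(K^{-1/2})$. We cover it at precision $O(\tau)$ as follows.

The matrices $Y$ are covered by Lemma A.2 and a grid for $x$. Rounding $z$ down to multiples of $\tau$ gives $\tau$ times a nonnegative integer vector whose entries sum to at most $C_1/(\zeta^2K\tau^2)$. There are at most $(d+1)^{C_1/(\zeta^2K\tau^2)}$ such vectors, and clipping is 1-Lipschitz in each argument.

If $h\le\tau$, the matrices derived from $\bar Y^h$ are within $\tau$ of zero. If $h>\tau$, the zeroed lines and the kept lines each number at most $C_1/(\zeta^2K\tau^2)$, so they can be listed at the same cost as $z$.

Thus Lemma A.1 applies to $\mathcal F+\mathcal K$ with $A\asymp\ell^2/(\zeta^2K)$. If $C_0$ is large enough, it yields
$$\big|p^{-1/2}\|\mathcal P_\Omega F\|_F-\|F\|_F\big|\le\varepsilon:=\zeta^2/\sqrt\ell\qquad\text{for all }F\in\mathcal F+\mathcal K.\tag{7}$$
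Write $\mathcal H=p^{-1}\mathcal P_\Omega-\mathrm{Id}$. Applying (7) to $F\pm F'$ gives
$$|\langle\mathcal HF,F'\rangle|\lesssim\varepsilon\quad\text{for }F\in\mathcal F,\ F'\in\mathcal K\text{ with }\|F\|_F,\|F'\|_F\le2.\tag{8}$$
The rest of the proof is deterministic.

*3) The ladder.* Divide all data by $\gamma$. Then $D=M-X$ is 1-regular. The rescaled noise, still denoted $E$, is one of the multiples allowed in step 2, and $\|E\|_F\le\zeta$. Put $Y=D+E$.

Deleting the $b$ largest entries of a line leaves no more norm than deleting its corruptions. Hence, by (7),
$$\sum_lt_l^2\le2\|\mathcal P_\Omega Y\|_F^2\lesssim p.\tag{9}$$
So the top level is $O(\sqrt K)$. As $rK\le d$, there are $O(\ell)$ levels. A geometric sum over $\lambda<t_l\sqrt{K/p}$ for each line gives $\sum_\lambda\lambda^2k_\lambda\lesssim1$.

*4) The terms $S$ and $\Psi$.* Take $z_l=t_l/\sqrt b$ in step 2, which (9) permits, and define
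$$S=G-p^{-1}\mathcal P_\Omega\bar Y,\qquad\Psi=\bar Y-D,\qquad H=\mathcal H\bar Y .$$
Then $Z=M+S+\Psi+H$.

The matrix $S$ is supported on the corruptions, and $|S_{ij}|\le2\max(z_i,z_j)/p$. By (9), $\|S\|_F^2\lesssim1/p$. The absolute line sums of $S_\lambda$ are at most $2\lambda\sqrt{b/(pK)}$, so $\|S_\lambda\|\lesssim\zeta\lambda$.

At most $2b$ entries of line $l$ of $R$ exceed $z_l$ in magnitude. Thus $\mathcal P_\Omega(Y-\bar Y)$ is supported on a set $\Omega'\subseteq\Omega$ with at most $3b$ entries per line. By (4), $\|\mathcal P_{\Omega'}D\|_F^2\lesssim b/K\lesssim\zeta^2p$. By (7), $\|\mathcal P_\Omega E\|_F\lesssim\zeta\sqrt p$. Since $|Y-\bar Y|\le|Y|$ entrywise, another use of (7) gives $\|Y-\bar Y\|_F\lesssim\zeta$. Hence $\|\Psi\|_F\lesssim\zeta$.

*5) The term $H$.* We have $H_\lambda=\mathcal H\bar Y_\lambda$. Here $\bar Y_\lambda=\bar Y^h\in\mathcal F$ with $h=\lambda\sqrt{p/(Kb)}\le\lambda/(\zeta K)$, and $\|\bar Y_\lambda\|_F\le2$. In particular, its restrictions to at most $C_1K/\lambda^2$ lines also belong to $\mathcal F$. Since $\mathcal K$ contains the unit ball of $\mathbb T$, (8) gives $\|\mathcal P_{\mathbb T}H_\lambda\|_F\lesssim\varepsilon$.

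On each line of $\mathcal P_\Omega\bar Y_\lambda$, the at most $2b$ entries that are corrupted or were deleted in forming $t_l$ are bounded by $h$. The others have norm at most $t_l$. Therefore,
$$\text{every line of }\mathcal P_\Omega\bar Y_\lambda\text{ has norm }O\big(\lambda\sqrt{p/K}\big).\tag{10}$$

Put $\nu=1/(\lambda\sqrt\ell)$. By duality, the splitting of $H_\lambda$ follows once we show that
$$\langle H_\lambda,F\rangle\lesssim\zeta/\sqrt\ell\quad\text{whenever }\|F\|_F\le1\text{ and }\|F\|_*\le\nu.\tag{11}$$

Factor $F=AB^\top$ with $\|A\|_F^2+\|B\|_F^2\le2\nu$. Let the *weight* of a line be the squared norm of the corresponding row of $A$ or $B$. Let $F^w$ be $F$ with the lines of weight above $w$ zeroed. Then $\|F^w\|_F\le1$ and $F^w\in2\sqrt{Kw\nu}\,\mathcal K$. Set $w_0=\lambda\sqrt\ell/(\zeta^2K)$. By (8),
$$\langle H_\lambda,F^{w_0}\rangle\lesssim\varepsilon/\zeta=\zeta/\sqrt\ell .$$

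At most $2\nu/w_0=2\zeta^2K/(\lambda^2\ell)$ lines have weight above $w_0$. By (10) and (7), the restriction of $\bar Y_\lambda$ to these lines has Frobenius norm $O(\zeta/\sqrt\ell)$. Hence
$$|\langle\bar Y_\lambda,F-F^{w_0}\rangle|\lesssim\zeta/\sqrt\ell .$$

For $w=2w_0,4w_0,\dots$, let $n_w$ be the number of lines with weight in $(w/2,w]$. Then $\sum_wwn_w\le4\nu$, and only $O(\ell)$ of the $n_w$ are nonzero. The matrix $F^w-F^{w/2}$ is the restriction of $F^w$ to these $n_w$ lines. By (10) and (7),
$$\frac1p\big|\langle\mathcal P_\Omega\bar Y_\lambda,F-F^{w_0}\rangle\big|\lesssim\sum_w\lambda\sqrt{\frac{n_w}K}\Big(1+\varepsilon\sqrt{Kw\nu}\Big)\lesssim\lambda\sqrt{\frac{\nu}{Kw_0}}+\varepsilon\lambda\nu\sqrt\ell=\frac\zeta{\sqrt\ell}+\varepsilon .$$
Here the first sum is geometric, and the second uses the Cauchy–Schwarz inequality. The last three displays prove (11). ∎

### D. Proof of Proposition III.4

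Normalize $\gamma=1$. Replace every matrix $Y$ by its dilation $\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$, on which $\mathrm{prox}_\theta$ acts as an odd function of the eigenvalues. In this proof, $U$ denotes the eigenvectors of the dilated $M$ with nonzero eigenvalues. It has at most $2r$ columns, and its rows still have squared norm at most $1/K$.

Let $\Pi_\lambda$ be the coordinate projection onto $L_\lambda$. Put $\Xi_\lambda=\Pi_\lambda-\Pi_{\lambda/2}$, with $\Pi_{\lambda_0/2}=0$. Then
$$\|(I-\Pi_\lambda)U\|_F^2\le k_\lambda,\qquad\|H_\lambda U\|_F\lesssim\zeta/\sqrt\ell .$$

At level $\lambda$, write $\theta=\beta\lambda$ and $W_\lambda=S_\lambda+\Psi_\lambda+H_\lambda$. Let $Q_\lambda$ contain the eigenvectors of $Z_\lambda$ whose eigenvalues exceed $\theta$ in magnitude. Then $\mathrm{prox}_\theta(Z_\lambda)=Z_\lambda g_\lambda$, where $0\preceq g_\lambda\preceq Q_\lambda Q_\lambda^\top$ and $\|Z_\lambda(I-g_\lambda)\|\le\theta$. By (3) and symmetry,
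$$\|\tilde X-M\|_F^2\lesssim\sum_\lambda\|\Xi_\lambda W_\lambda Q_\lambda\|_F^2+\sum_\lambda\|\Xi_\lambda M_\lambda(I-g_\lambda)\|_F^2.\tag{12}$$

*1) The retained subspaces are close to $U$.* We first prove that
$$\sum_\lambda\lambda^2\|(I-UU^\top)Q_\lambda\|_F^2\lesssim1.\tag{13}$$

Fix a level and drop the subscript from $\Pi$, $Q$ and $k$. Write $M=U_1\Sigma_1U_1^\top+M_0$, where $\Sigma_1$ contains the eigenvalues of magnitude at least $\theta/4$. Split each of $\Psi$ and $H''_\lambda$ spectrally into a low part, with eigenvalues of magnitude at most $\zeta\lambda$, and a high part. Let $\rho_\lambda$ be the sum of the ranks of the two high parts. A geometric sum for each eigenvalue of $\Psi$ gives
$$\sum_\lambda\lambda^2\rho_\lambda\lesssim\zeta^{-2}\Big(\|\Psi\|_F^2+\sum_\lambda\|H''_\lambda\|_F^2\Big)\lesssim1 .$$
Now $Z_\lambda=\Pi U_1\Sigma_1U_1^\top\Pi+W_0+W_1$, where $W_1$ has rank at most $\rho_\lambda$ and
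$$W_0=\Pi M_0\Pi+S_\lambda+\Pi\Psi^{\rm low}\Pi+H'_\lambda+(H''_\lambda)^{\rm low}.$$
For small $\zeta/\beta$, we have $\|W_0\|\le\theta/2$.

Write $Z_\lambda Q=Q\Lambda$ and $F=\theta Q\Lambda^{-1}$. Then $\|F\|\le1$, $\Pi F=F$, and
$$\theta Q=\Pi U_1\Sigma_1U_1^\top F+W_0F+W_1F.\tag{14}$$

The matrix $U_1^\top(I-\Pi)U_1$ has trace at most $k$, so at most $2k$ of its eigenvalues exceed $1/2$. Let $J$ project onto the vectors $x$ for which $W_1Fx=0$ and $\Sigma_1U_1^\top Fx$ is orthogonal to the corresponding eigenvectors. Then $I-J$ has rank at most $\rho_\lambda+2k$. For such $x$, (14) gives
$$\|\Sigma_1U_1^\top Fx\|_2\le\sqrt2\,\|\Pi U_1\Sigma_1U_1^\top Fx\|_2\le3\theta\|x\|_2 .$$
Thus $\Sigma_1U_1^\top FJ=\theta A$ with $\|A\|\le3$.

Put $B_\lambda=\theta U_1\Sigma_1^{-1}$, $P^\perp=I-U_1U_1^\top$ and $y_\lambda=\|P^\perp Q\|_F$. Note that $\|B_\lambda\|\le4$ and $\|P^\perp F\|_F\le y_\lambda$. We have
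$$QJ=U_1A-(I-\Pi)U_1A+\theta^{-1}W_0FJ,\qquad FJ=B_\lambda A+P^\perp FJ .$$
Multiplying the first identity by $P^\perp$ and substituting the second gives
$$y_\lambda\le\sqrt{\rho_\lambda+2k}+3\sqrt k+3\theta^{-1}\|W_0B_\lambda\|_F+y_\lambda/2.\tag{15}$$

It remains to sum $\|W_0B_\lambda\|_F^2$ over the levels. An eigenvector of $M$ with eigenvalue $\sigma$ enters $B_\lambda$ only if $\theta\le4|\sigma|$, and then with coefficient $\theta/\sigma$. Therefore,
$$\sum_\lambda B_\lambda B_\lambda^\top\preceq C\,UU^\top.\tag{16}$$
We treat the parts of $W_0$ in turn.

- Since $M_0B_\lambda=0$, we have $\|\Pi M_0\Pi B_\lambda\|_F\le\|M_0\|\,\|(I-\Pi)B_\lambda\|_F\le\theta\sqrt k$.
- Similarly, $\|\Pi\Psi^{\rm low}\Pi B_\lambda\|_F\le\|\Psi B_\lambda\|_F+4\zeta\lambda\sqrt k$. By (16), $\sum_\lambda\|\Psi B_\lambda\|_F^2\lesssim\zeta^2$.
- The two parts coming from $H$ contribute at most $4\|H_\lambda U\|_F+4\|H''_\lambda\|_F\lesssim\zeta/\sqrt\ell$.
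- For $S$, the Cauchy–Schwarz inequality on each row and (16) give
$$\sum_\lambda\|S_\lambda B_\lambda\|_F^2\le\sum_l\|S_{l\cdot}\|_2^2\sum_{l':\,S_{ll'}\ne0}\ \sum_\lambda\|(B_\lambda)_{l'\cdot}\|_2^2\lesssim\frac bK\|S\|_F^2\lesssim\zeta^2 .$$

Hence $\sum_\lambda\|W_0B_\lambda\|_F^2\lesssim\beta^2$, and (15) gives $\sum_\lambda\lambda^2y_\lambda^2\lesssim1$. This implies (13).

*2) The first sum in (12).* Splitting $Q_\lambda$ along $U$ and its orthogonal complement gives
$$\|\Xi_\lambda W_\lambda Q_\lambda\|_F\le\|\Xi_\lambda\Psi\|_F+\|\Xi_\lambda S_\lambda U\|_F+\|H_\lambda U\|_F+\|H''_\lambda\|_F+\|S_\lambda+H'_\lambda\|\,\|(I-UU^\top)Q_\lambda\|_F .$$
By sparsity, $\|\Xi_\lambda S_\lambda U\|_F^2\le(b/K)\|\Xi_\lambda S\|_F^2$. The projections $\Xi_\lambda$ have disjoint supports, and there are $O(\ell)$ levels. With (13), the first sum is $O(\zeta^2)$.

*3) The second sum in (12).* Let $P_\lambda$ project onto the column space of $\Pi_\lambda U$. Since $M_\lambda=P_\lambda(Z_\lambda-W_\lambda)$,
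$$\|\Xi_\lambda M_\lambda(I-g_\lambda)\|_F\le2\theta\|\Xi_\lambda P_\lambda\|_F+\|H''_\lambda\|_F+\|\Xi_\lambda P_\lambda\Psi\|_F.\tag{17}$$

The rank of $P_\lambda$ is at most that of $U$, so
$$\|(I-UU^\top)P_\lambda\|_F^2\le\|(I-P_\lambda)U\|_F^2\le k_\lambda .$$
For $\lambda>\lambda_0$, it follows that $\|\Xi_\lambda P_\lambda\|_F\le\|\Xi_\lambda U\|_F+\sqrt{k_\lambda}\le2\sqrt{k_{\lambda/2}}$. At the lowest level, $\lambda_0^2\|P_{\lambda_0}\|_F^2\le2$. Thus $\sum_\lambda\theta^2\|\Xi_\lambda P_\lambda\|_F^2\lesssim\beta^2$.

For the last term of (17), fix a vector $x$ and let $e_\lambda=\min_z\|\Pi_\lambda(x-Uz)\|_2^2$. Splitting the optimal residual between $L_{\lambda/2}$ and the new lines gives
$$e_\lambda\ge e_{\lambda/2}+\|\Xi_\lambda(x-P_\lambda x)\|_2^2 .$$
This telescopes to $\sum_\lambda\|\Xi_\lambda(x-P_\lambda x)\|_2^2\le\|x\|_2^2$, so $\sum_\lambda\|\Xi_\lambda P_\lambda x\|_2^2\le4\|x\|_2^2$. Applying this to the columns of $\Psi$ gives $\sum_\lambda\|\Xi_\lambda P_\lambda\Psi\|_F^2\lesssim\zeta^2$.

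Both sums in (12) are therefore $O(\beta^2)$. ∎

### E. Proofs of Theorem III.5 and Corollary III.6

We work on the event constructed in Appendix C, with the large noise entries counted as corruptions.

*1) Initialization.* Let $\Omega'$ consist of the corruptions and of the entries that are deleted in forming both $t_i(O)$ and $t_j(O)$. It has at most $2b$ entries per line, and
$$\|\mathcal P_\Omega M\|_F\le\Big(\sum_lt_l(O)^2\Big)^{1/2}+\|\mathcal P_\Omega E\|_F+\|\mathcal P_{\Omega'}M\|_F .$$
Since $|M_{ij}|\le\|M_{i\cdot}\|_2/\sqrt K$, the last term is at most $0.1\sqrt p\|M\|_F$ for small $\zeta$. By (7), $\|\mathcal P_\Omega E\|_F\le2\sqrt p\,\Delta$ and $\|\mathcal P_\Omega M\|_F\ge0.9\sqrt p\|M\|_F$. The initial $\gamma$ is thus at least $\|M\|_F$. As $M\in\mathbb T$, the initial error $M$ is $\gamma$-regular.

Conversely, the argument for (9) gives $\gamma\lesssim\|M\|_F+\Delta$. This proves the bound on $T$.

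*2) One iteration.* Suppose that $M-X$ is $\gamma$-regular and $\gamma\ge\Delta/\zeta$. By Proposition III.3,
$$\sigma_{2r+1}(Z_\lambda)\le\|S_\lambda+H'_\lambda\|+\|\Psi_\lambda+H''_\lambda\|_F/\sqrt r\lesssim\zeta\lambda .$$
For small $\zeta/\beta$, this is at most $\beta\lambda/4$, so Proposition III.1 applies. We use it with $\delta=d^{-6}/T$, conditionally on the past. Since every level satisfies $\lambda\lesssim\gamma\sqrt d$, the power method changes $\tilde X$ by $O(\beta\gamma)$ in Frobenius norm.

By Propositions III.4 and III.2, the new error is $C'\beta\gamma$-regular for an absolute constant $C'$. Choose $\beta\le1/(2C')$, then $\zeta$, and then $C_0$. The new error is $\gamma/2$-regular, and induction gives $\|X-M\|_F\le\Delta/\zeta$ at termination. A union bound over the $O(T\ell)$ calls of the power method gives total failure probability at most $d^{-4}$.

*3) Time.* Forming $R$, the $t_l$ and $G$ takes $O(r|\Omega|+d)$ time. A power step, including orthogonalization, takes $O(r|\Omega|+dr^2)$ time. There are $O(\log(dT))$ such steps at each of $O(\ell)$ levels.

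Each level contributes to $\tilde X$ a matrix of rank at most $2r$, minus its restriction to the previous level. Hence $\tilde X$ has a factorization of width $O(r\ell)$, and flattening takes $O(dr^2\ell^2)$ time. This proves the theorem.

*4) The corollary.* Read each entry independently with probability $p=C_0\ell^5/K$. The positions can be drawn in time proportional to their number. By Chernoff's bound, with probability at least $1-d^{-4}$, at most $2pmn$ entries are read and each line contains at most $cpK$ sampled corruptions. Theorem III.5 then applies. ∎
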